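# Estimating Entropy on $m$ Bins From Rounded Counts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $N$ independent samples are drawn from a distribution on $m$ bins, with $N$ and $m$ known, and that each bin count is rounded down to a set $\Lambda$ of thresholds before we see it. For every fixed infinite $\Lambda$ with bounded gaps, we show that the minimax mean-square error for the entropy is of order $(m/(N\Phi))^2+(\log^2 m)/N$ when $N\ge m/\Phi$. Here $\Phi$ is an explicit sum of $\lceil\log m\rceil$ terms determined by $\Lambda$. For such sets, $o(m)$ samples suffice exactly when $\Lambda$ satisfies Fuchs's completeness condition. Rounding to even numbers raises the critical sample size from $m/\log m$ to $m/\log\log m$, and rounding to multiples of three raises it to $m$. If instead all counts below $k$ are suppressed, $o(m)$ samples suffice if and only if $k=o(\sqrt{\log m})$.**

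***Index Terms*—Approximation theory, consistency, entropy, minimax estimation, Müntz systems, quantization.**

Paninski [1] proved that the entropy of a distribution on $m$ bins can be estimated consistently from $N=o(m)$ samples. The critical sample size was later found to be $m/\log m$ by Valiant and Valiant [2]. Wu and Yang [3] and Jiao *et al.* [4] determined the minimax risk up to constant factors. All of these estimators read the bin counts exactly.

The proof in [1] rests on the density of the span of the Poisson functions $e^{-t}t^j/j!$. A span can remain dense after many of its generators are removed, which suggests a question: how coarsely can the counts be recorded before the phenomenon disappears? The question also has a practical side, since frequency tables are often published with counts rounded or rare items omitted.

Let $n_1,\dots,n_m$ be the bin counts of $N$ independent and identically distributed (i.i.d.) samples from $p$, where $m\ge2$. Fix $\Lambda\subseteq\{1,2,\dots\}$ and put

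$$Q(n)=\max\{\lambda\in\Lambda\cup\{0\}:\lambda\le n\}.$$

With $H(p)=-\sum_i p_i\log p_i$, define

$$\mathcal R_\Lambda(N,m)=\inf_{\hat H}\sup_p E(\hat H-H(p))^2,$$

where $\hat H$ may depend on $N,m,\Lambda$ and on $Q(n_1),\dots,Q(n_m)$. The answer is governed by

$$w_j=\prod_{i<j,\ i\notin\Lambda}\Big(\frac{i}{i+1}\Big)^2,\qquad \Phi=\sum_{j=1}^{\lceil\log m\rceil}w_j .$$

Throughout, $c,C$ are positive absolute constants, and $C_q$ depends only on $q$.

**Theorem 1:** There is an absolute constant $\Phi_0$ with the following property. Let $\Lambda$ be infinite, with consecutive elements differing by at most $q$, and assume that either $\min\Lambda\le q$ or $\Phi\ge\Phi_0$. Then, for $N\ge m/\Phi$,

$$c\left[\Big(\frac{m}{N\Phi}\Big)^2+\frac{\log^2m}{N}\right]\le\mathcal R_\Lambda(N,m)\le C_q\left[\Big(\frac{m}{N\Phi}\Big)^2+\frac{\log^2m}{N}\right].$$

The rate of [3], [4] is the case $\Lambda=\{1,2,\dots\}$, where $\Phi=\lceil\log m\rceil$. Every fixed infinite set with bounded gaps is covered by taking $q$ large enough. The alternative hypothesis $\Phi\ge\Phi_0$ lets the first threshold grow with $m$.

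**Corollary 2:** Let $m\to\infty$, with $N=N_m$.

(a) For a fixed infinite $\Lambda$ with bounded gaps, $\mathcal R_\Lambda\to0$ if and only if $N\Phi/m\to\infty$. This is possible with $N=o(m)$ if and only if $\sum_j w_j=\infty$.

(b) For a fixed periodic $\Lambda$ of density $d>0$, $\mathcal R_\Lambda\to0$ if and only if

$$N\gg\begin{cases}m/(\log m)^{2d-1},&d>1/2\\ m/\log\log m,&d=1/2\\ m,&d<1/2.\end{cases}$$

(c) For $\Lambda=\{k,k+1,\dots\}$ with $k=k_m$, consistency with $N=o(m)$ is possible if and only if $k=o(\sqrt{\log m})$. In that case it holds if and only if $N\gg mk^2/\log m$.

Thus one may discard the last binary digit of every count and still get by with fewer than $m$ samples, but not the last ternary digit. The converse needs no assumption on the thresholds.

**Proposition 3:** For every $\Lambda$, $N\ge1$ and $m\ge2$,

$$\mathcal R_\Lambda(N,m)\ge c\min\Big(1,\frac{m}{N\Phi}\Big)^2 .$$

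The condition $\sum w_j=\infty$ is classical. Fuchs [5] showed that $\{e^{-t}t^\lambda\}_{\lambda\in\Lambda}$ is complete in $L^2(0,\infty)$ exactly when $\int_1^\infty\psi(r)r^{-2}dr=\infty$, where $\psi(r)=\exp(2\sum_{\lambda<r}1/\lambda)$, and we have $w_j\asymp\psi(j)/j^2$. See [6] for other weights. For even exponents, the corresponding rate of approximation is the rate $1/\log n$ of Freud, Giroux, and Rahman [7] for the weight $e^{-|x|}$. We need a two-sided quantitative form of Fuchs's theorem, uniform in $\Lambda$ and with control of the coefficients. We have not found this in the literature, nor any earlier rate for entropy estimation from rounded counts.

Several ingredients are borrowed. The product $B$ in Lemma 4 and its estimate are essentially due to Fuchs, and the use of analytic multipliers follows the tradition of [5], [8]. The scheme of i.i.d. priors with one heavy bin comes from [3]. Lemma 7 uses smoothing of lattice sums in the manner of [9].

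Our estimator is linear, as in [1], but uses only the observable statistics $U_\lambda=\#\{i:n_i\ge\lambda\}$, $\lambda\in\Lambda$. Put

$$G_z(t)=\frac1{\Gamma(z)}\int_0^tu^{z-1}e^{-u}\,du .$$

Then $G_\lambda(t)$ is the probability that a Poisson variable of mean $t$ is at least $\lambda$, and $G_\lambda'$ is the Poisson function of index $\lambda-1$. We must approximate $t\log t$ by combinations of the $G_\lambda$. Multiples of $t$ are free, because $N$ is known.

We prove four lemmas before the main results. The first constructs analytic functions vanishing on the thresholds, and the next two turn them into an estimator and a pair of priors. The fourth deals with the fixed sample size: rounded counts cannot be subsampled, so the usual Poissonization argument is unavailable.

Given a set $T\subseteq\{1,\dots,L\}$, define for $s\ge1$

$$w(s)=\exp\Big(-2\int_1^s1(\lfloor u\rfloor\notin T)\frac{du}u\Big),\qquad S(s)=\int_s^\infty w,\qquad\sigma(s)=\frac{s^2w(s)}{S(s)},$$

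and let $\phi=S(1)$. The function $w$ is nonincreasing and $s^2w(s)$ is nondecreasing. Hence $S(s)\ge sw(s)$, the function $sS(s)$ is nondecreasing, and $\phi\ge1$. It follows that

$$\sigma(s)\text{ is nondecreasing},\quad \sigma(s)/s^3\text{ is nonincreasing},\quad\sigma(s)\le s,\quad1\le\phi\,\sigma(s)\le s^3w(s).\tag{1}$$

In particular, $\sigma$ is $3$-Lipschitz. Since $s^2w(s)$ is constant for $s\ge L+1$, we also have

$$\sigma(s)=s\ \ (s\ge L+1),\qquad\sigma(s)\ge\frac{s^2}{4L}\ \ (s\le L+1),\qquad\phi\asymp\sum_{j\le L}w(j).\tag{2}$$

If $T=\Lambda\cap[1,L]$, then $w(j)=w_j$ for $j\le L$. By monotonicity, $\phi\asymp\Phi$ whenever $L\asymp\log m$. For complex $z$ we always write $z=x+iy$ and $r=\max(1,|z|)$.

**Lemma 4 (Functions With Prescribed Zeros):** There are functions $F_1,F_2$, analytic for $x>-1$ and real on the real axis, whose zeros are exactly the points of $T$, all simple, such that:

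(a) $\log|F_1(z)|=x\log\sigma(r)+O(x+\sigma(r))$ if $x\ge0$ and $\operatorname{dist}(z,T)\ge1/4$;

(b) $|F_2(z)|\le(C\sigma(r))^xe^{-\sigma(r)/32}$ if $x\ge1/2$;

(c) for either function $F$ and every integer $j\ge1$, we have $|F(j)|\ge(c\sigma(j))^j$ if $j\notin T$, and $|F'(j)|\ge(c\sigma(j))^j$ if $j\in T$.

*Proof:* Let

$$B(z)=\prod_{\lambda\in T}\frac{\lambda-z}{\lambda+z}\Big(1+\frac1\lambda\Big)^{2z},\qquad u_\lambda=\frac{2\lambda x}{\lambda^2+|z|^2},$$

so that $\log|(\lambda-z)/(\lambda+z)|=-\operatorname{artanh}u_\lambda$. Take $x\ge0$. We have $\sum_{\lambda\le r}u_\lambda\le2x$. For $\lambda>r$, we have $2x\log(1+1/\lambda)-u_\lambda=O(x\lambda^{-2}+xr^2\lambda^{-3})$. Therefore

$$\log|B(z)|=x\log(r^2w(r))+O(x)-\sum_{\lambda\in T}(\operatorname{artanh}u_\lambda-u_\lambda).\tag{3}$$

The last sum is nonnegative. We claim that it is $O(x)$ when $\operatorname{dist}(z,T)\ge1/4$. For $\lambda>2r$ we have $u_\lambda\le\min(4/5,2x/\lambda)$, so these terms contribute $O(x^3/r^2)=O(x)$. For the remaining terms there are two cases.

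- If $x\le r/4$, then $u_\lambda\le2x/r\le1/2$, and they contribute at most $4x$.
- If $x>r/4$, then $\operatorname{artanh}u_\lambda\le\log(3r/|\lambda-z|)$, and the $l$th smallest of the distances $|\lambda-z|$ is at least $l/4$. They contribute at most $\max_n\log((12r)^n/n!)\le12r\le48x$.

At $z=j\in T$, the same argument applies to the product without the factor $(j-z)/(j+z)$. That factor has derivative $-1/(2j)$, so $|B'(j)|\ge(cj^2w(j))^j$.

For $\nu=1,2$, set $F_\nu=Be^{-\omega_\nu}$, where

$$\omega_\nu(z)=z\log\phi-z\int_1^\infty\kappa_\nu(z/s)\frac{\sigma(s)}{s^2}ds,\qquad\kappa_1(\zeta)=\frac{\zeta^3(4+\zeta)}{(1+\zeta)^4},\quad\kappa_2(\zeta)=\frac\zeta{1+\zeta}.$$

Since $\sigma(s)/s^2=-S'(s)/S(s)$,

$$\omega_\nu(z)-z\log S(r)=\int_1^rz\,(1-\kappa_\nu(z/s))\frac{\sigma(s)}{s^2}ds-\int_r^\infty z\,\kappa_\nu(z/s)\frac{\sigma(s)}{s^2}ds.\tag{4}$$

For $\operatorname{Re}\zeta\ge0$, we have $|1-\kappa_1(\zeta)|\le11|\zeta|^{-2}$ if $|\zeta|\ge1$, and $|\kappa_1(\zeta)|\le5|\zeta|^3$ if $|\zeta|\le1$. Use $\sigma(s)\le\sigma(r)$ in the first integral and $\sigma(s)\le\sigma(r)(s/r)^3$ in the second. For $\nu=1$ this bounds (4) by $16\sigma(r)$ in modulus. Together with (3), it proves (a), and (c) for $F_1$.

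For $\nu=2$, the first integrand is a positive multiple of $sz/(s+z)$, which has nonnegative real part. For $s\ge r$,

$$-\operatorname{Re}\frac{z^2}{s+z}=\frac{s|z|^2-2sx^2-x|z|^2}{|s+z|^2}\ge\frac{|z|^2}{4s}-\frac{3xr}s .$$

Now use $\sigma(r)\le\sigma(s)\le s$, and $|z|\ge r/2$ for $x\ge1/2$. This gives $\operatorname{Re}\omega_2(z)\ge x\log S(r)+\sigma(r)/32-3x$, and (b) follows from (3). Finally, at $z=j$ the right side of (4) is at most $\int_1^j\sigma(s)\,ds/s\le j$. This proves (c) for $F_2$. □

**Lemma 5 (Approximation by Poisson Tails):** Let $\Lambda$ be infinite, with consecutive elements differing by at most $q$. Let $T=\Lambda\cap[1,L]$ and $k=\min\Lambda$. Assume that $k\le q$ or $\phi\ge\phi_0$, where $\phi_0$ is an absolute constant. Then there are real numbers $b'_\lambda,b''_\lambda$ ($\lambda\in\Lambda$) with

$$\sum_\lambda|b'_\lambda|\le e^{CL},\qquad|b''_\lambda|\le C_q\log(2\phi\lambda),$$

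such that $f(t)=t\log(\phi t/e)$ satisfies

$$\sup_{t\ge0}\Big|f(t)-\sum_{\lambda\in\Lambda}(b'_\lambda+b''_\lambda)G_\lambda(t)\Big|\le\frac{C_q}\phi .$$

*Proof:* The Poisson functions sum to one, so $f=\sum_{j\ge1}f_j$, where

$$f_j(t)=\int_0^t\log(\phi u)\frac{u^{j-1}e^{-u}}{(j-1)!}du .$$

Put $J=k\phi^{1/8}$ if $\phi\ge\phi_0$, and $J=0$ otherwise. We treat $j\le J$ by a contour integral and $j>J$ by local interpolation. All bounds are uniform in $t>0$.

For the first range, let

$$I_z(t)=\Gamma(z+1)G_z(t)=t^ze^{-t}+\int_0^tu^ze^{-u}du .$$

Since $t^xe^{-t}\le\int_t^\infty u^xe^{-u}du$, we have $|I_z(t)|\le\Gamma(x+1)\le2x^x$ for $x>0$. Consider the domain

$$\mathcal D=\{z:x>\tfrac12\sigma(\max(1,|y|))\}.$$

Its boundary is a Lipschitz graph at distance at least $1/2$ from the positive integers. By (1) and (2), $x\le\sigma(r)\le3x$ on this boundary, and also on all sufficiently large arcs $\{|z|=R\}\cap\mathcal D$. By Lemma 4(a), there is an absolute $K\ge1$ for which $D(z)=(1+z)K^zF_1(z)$ satisfies $|I_z(t)/D(z)|\le2/r$ on both.

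Let $|\zeta-j|=1/4$. Then $\zeta\in\mathcal D$, and $|z-\zeta|\ge\max(1,|y|)/4$ on $\partial\mathcal D$. Apply the residue theorem to $I_z(t)/(D(z)(z-\zeta))$ and let $R\to\infty$. We obtain

$$\Big|I_\zeta(t)-D(\zeta)\sum_{\lambda\in T}\frac{\lambda!\,G_\lambda(t)}{D'(\lambda)(\zeta-\lambda)}\Big|\le C|D(\zeta)|.\tag{5}$$

Substitute (5) into Cauchy's formula

$$f_j(t)=\frac1{2\pi i\,(j-1)!}\oint_{|\zeta-j|=1/4}\frac{\phi^{\zeta-j}I_\zeta(t)}{\zeta(\zeta-j)^2}\,d\zeta$$

and take real parts. This approximates $f_j$ within $C\epsilon_j$ by a combination of the $G_\lambda$, $\lambda\in T$, with coefficients of size at most $C\epsilon_j\lambda!/|D'(\lambda)|$. Here

$$\epsilon_j=\frac1{j!}\max_{|\zeta-j|=1/4}|\phi^{\zeta-j}D(\zeta)|\le\frac{C^j\phi^{-j}}{j!}(\phi\sigma(j))^{j+1/4}\le\Big(\frac C\phi\Big)^j(j^2w(j))^{j+1/4},$$

by Lemma 4(a) and (1). In particular, $\epsilon_1\le C/\phi$. For $j\le J$ we have $j^2w(j)\le\max(1,j/k)^2\le\phi^{1/4}$. So, if $\phi_0$ is large enough,

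$$\sum_{2\le j\le J}\epsilon_j\le\phi^{1/16}\sum_{j\ge2}(C\phi^{-3/4})^j\le\frac C\phi .$$

By Lemma 4(c) and (2), $\lambda!/|D'(\lambda)|\le(CL/\lambda)^\lambda\le e^{CL}$. Summing the coefficients over $j\le J$ gives the $b'_\lambda$, with $b'_\lambda=0$ outside $T$.

For $j>J$, write

$$f_j=\partial_sG_s\big|_{s=j}+\Big(\log\phi+\frac{\Gamma'(j)}{\Gamma(j)}\Big)G_j .$$

The product formula for $\Gamma$ gives

$$|G_z(t)|\le\frac{\Gamma(x)}{|\Gamma(z)|}\le\exp\big(\tfrac12y^2(x^{-1}+x^{-2})\big).$$

This is bounded on the disc $|z-s|\le\sqrt s/2$, uniformly in $s\ge1$. Hence $|\partial_s^{20}G_s(t)|\le Cs^{-10}$.

Since $j\ge k$ or $k\le q$, the interval $[j,j+20q]$ contains 20 points of $\Lambda$. Replace $s\mapsto G_s(t)$ by its Lagrange interpolant at these points. By Rolle's theorem, the value and first derivative at $j$ change by at most $C_qj^{-10}$. Thus $f_j$ is approximated within $C_qj^{-10}\log(2\phi j)$, with coefficients at most $C_q\log(2\phi j)$.

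Each $\lambda$ is used by at most $20q+1$ indices $j\le\lambda$, so summing gives the $b''_\lambda$. The total error is at most $C_qJ^{-8}\le C_q/\phi$ if $\phi\ge\phi_0$. Otherwise it is at most $C_q$, which is again of order $1/\phi$. □

**Lemma 6 (A Perturbation Invisible to the Thresholds):** Let $v(s)=\min(s^{-1/2},s^{-4})$. For every $\Lambda$ and $L\ge1$, there are a number $\phi\ge1$ with $\phi\asymp\sum_{j\le L}w_j$ and a real function $\mu$ on $(0,\infty)$ such that

$$|\mu(t)|\le C\phi\,v(\phi t)e^{-t},\tag{6}$$

$$\int\mu=\int t\mu=0,\qquad\int G_\lambda\mu=0\quad(\lambda\in\Lambda,\ \lambda\le L),\qquad\Big|\int(t\log t)\,\mu\Big|\ge\frac c\phi .$$

*Proof:* Apply Lemma 4 to $T=\{2\}\cup\{\lambda+1:\lambda\in\Lambda,\lambda\le L\}$. For $j\le L+1$, the numbers $j^2w(j)$ and $j^2w_j$ are the products of $(1+1/i)^2$ over $i<j$ in $T$ and in $\Lambda$, respectively. They agree within absolute factors, so $\phi\asymp\sum_{j\le L}w_j$.

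Let $A(z)=\phi K^{-z}z^{-15}F_2(z)$ and $\bar x=\min(x,4)$. By (1), for $x\ge1/2$,

$$\sigma(r)^xe^{-\sigma(r)/32}\le(r^3/\phi)^{\bar x}(32x)^x .$$

So a large absolute $K$ gives

$$|A(z)|\le C\phi^{1-\bar x}(x/12)^xr^{-3},\qquad x\ge1/2.\tag{7}$$

Let $P$ be analytic and bounded by one for $x>0$, and real on the real axis. Define

$$M_P(t)=\frac{e^t}{2\pi i}\int_{\operatorname{Re}z=x}P(z)A(z)t^{1-z}dz,\qquad\mu_P=-M_P'.$$

The integral does not depend on $x\ge1/2$, and (7) yields

$$|M_P(t)|/t+|\mu_P(t)|\le C(1+t)e^t\phi^{1-\bar x}\big(x/(12t)\big)^x .$$

Take $x=1/2$ or $x=4$ for $t\le1$, and $x=4t$ for $t\ge1$. This shows that $\mu_P$ satisfies (6), and that $M_P$ vanishes at $0$ and decays exponentially. In particular, $\int\mu_P=0$.

Mellin inversion gives $\int t^{z-2}e^{-t}M_P\,dt=(PA)(z)$ for $x>1/2$. Integrating by parts,

$$\int G_\lambda\mu_P=\frac{(PA)(\lambda+1)}{(\lambda-1)!},$$

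which vanishes for $\lambda\in\Lambda\cap[1,L]$. Similarly, using $\sum_{j\ge2}t^{j-2}e^{-t}/(j-2)!=1$,

$$\ell_1(P):=\int t\mu_P=\sum_{j\ge2}\frac{(PA)(j)}{(j-2)!},$$

$$\ell_2(P):=\int t\log(\phi t/e)\,\mu_P=\sum_{j\ge2}\frac{(PA)'(j)+(PA)(j)\log\phi}{(j-2)!}.$$

By (6), $|\ell_2(P)|\le C/\phi$ for every such $P$.

First take $P_1(z)=\beta^z$, with $0<\beta<1$ small. Since $2\in T$, Lemma 4(c) and (1) show that the term $j=2$ of $\ell_2(P_1)$ has modulus at least $c\beta^2/\phi$. For $j\ge3$, the numerator is the derivative at $j$ of $\phi^{z-j}\beta^zA(z)$. Cauchy's estimate on $|z-j|=1/2$, with (7), bounds the $j$th term by $C\beta^{5/2}2^{-j}/\phi$. Therefore

$$|\ell_2(P_1)|\ge(c\beta^2-C\beta^{5/2})/\phi.\tag{8}$$

It remains to cancel $\ell_1(P_1)$. Let $l$ be the least integer $\ge3$ outside $T$. Put $\alpha_j=|A(j)|/(j-2)!$ and $\rho_j=\sigma(j)/j\le1$. Then $\alpha_j=0$ for $2\le j<l$, and Lemma 4 gives

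$$\alpha_j\le\phi(C\rho_j)^j,\qquad\alpha_l\ge\phi(c\rho_l)^l .$$

For $j\ge l$, (1) gives $\rho_j^j\le\rho_j^l\le\rho_l^l(j/l)^{2l}\le\rho_l^le^{2j}$. Hence $\alpha_j\le C_1^j\alpha_l$ for an absolute $C_1\ge1$, and $|\ell_1(P_1)|\le2\alpha_l(C_1\beta)^l$ for small $\beta$.

Now put $\beta_0=1/(18C_1^2)$ and

$$P_2(z)=\beta_0^z\prod_{l<n\le2l}\frac{n-z}{n+z}.$$

At $z=l$ the product is at least $l!/(3l)^l\ge9^{-l}$. Thus

$$|\ell_1(P_2)|\ge\alpha_l\big[(\beta_0/9)^l-(C_1\beta_0)^{2l}\big]\ge\tfrac12\alpha_l(\beta_0/9)^l .$$

The ratio $\gamma=\ell_1(P_1)/\ell_1(P_2)$ therefore satisfies $|\gamma|\le4(9C_1\beta/\beta_0)^l\le C\beta^3$ for small $\beta$. Set $\mu=\mu_{P_1}-\gamma\mu_{P_2}$. Then $\int t\mu=0$, and (8) gives the last assertion once $\beta$ is a sufficiently small absolute constant. □

**Lemma 7 (The Total Count Reveals Little):** Let $X$ have a law $\pi$ on $\{0,1,\dots\}$ with $0<\pi(j+1)\le\pi(j)/2$ for all $j$. Let $|g|\le1$ and $Eg(X)=E[Xg(X)]=0$, and put

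$$\delta=E\big[(1+Q(X))\,|E(g(X)\mid Q(X))|\big].$$

Let $\mathcal P_\theta$ be the law of $(Q(X_1),\dots,Q(X_n),\sum_iX_i)$ when the $X_i$ are i.i.d. with law $(1+\theta g)\pi$. Then, for $0\le\theta\le1/2$,

$$d_{TV}(\mathcal P_0,\mathcal P_\theta)\le C\theta(1+n\delta).$$

*Proof:* Write $Y_i=Q(X_i)$, $Y=(Y_i)_i$, $R_i=X_i-Y_i$ and $W=\sum_iR_i$. Expectations below are taken at parameter $\theta$. For any function $\chi=\chi(Y,W)$ with $|\chi|\le1$,

$$\frac d{d\theta}E\chi=\sum_iE[s_i\chi],\qquad s_i=\frac{g(X_i)}{1+\theta g(X_i)},\quad|s_i|\le2 .$$

It suffices to bound this derivative by $C(1+n\delta)$. Put $c_i=E(s_iR_i\mid Y_i)$. The hypotheses give $E|E(s_i\mid Y_i)|\le\delta$ and $|Ec_i|\le\delta$.

Define

$$\eta_i=\min\{P(R_i=0\mid Y_i),\,P(R_i=1\mid Y_i)\},\qquad V_i=\sum_{l\ne i}\eta_l .$$

The geometric decay of $\pi$ gives $E(R_i^2\mid Y_i)\le36\eta_i$. Since $V_i$ is independent of $Y_i$,

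$$\Xi:=nE[R_1^2]\,E\frac1{1+V_1}\le36\,E\sum_i\frac{\eta_i}{1+V_i}\le36 .$$

We use [10, Corollary 1.6]: a sum $Z$ of independent integer variables $Z_l$ satisfies

$$d_{TV}(Z,Z+1)\le\sqrt{2/\pi}\,\Big(\tfrac14+\sum_l\big(1-d_{TV}(Z_l,Z_l+1)\big)\Big)^{-1/2}.$$

Given $Y$, the $R_l$ are independent, and $1-d_{TV}(R_l,R_l+1)\ge\eta_l$. Let $\chi_i(u)=E[\chi(Y,W-R_i+u)\mid Y]$, and let $\Delta$ denote the forward difference. Then

$$|\Delta\chi_i|\le C(1+V_i)^{-1/2},\qquad|\Delta^2\chi_i|\le C(1+V_i)^{-1}.$$

For the second bound, split the summands into two groups whose $\eta$-sums differ by at most $1/2$, and apply one difference to each group.

The quantity $\bar\Delta=E[\chi(Y,W+1)-\chi(Y,W)\mid Y]$ equals $E[\Delta\chi_i(R_i)\mid Y]$ for every $i$. Expand $\chi_i(R_i)$ to first order at $0$, and then replace $\Delta\chi_i(0)$ by $\bar\Delta$. This gives

$$E[s_i\chi\mid Y]=\chi_i(0)E(s_i\mid Y_i)+\bar\Delta\,c_i+O\Big(\frac{E(R_i^2\mid Y_i)}{1+V_i}\Big).$$

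Sum over $i$ and take expectations. The first term contributes at most $n\delta$, and the third at most $C\Xi$. The $c_i$ are i.i.d. with $Ec_i^2\le4ER_1^2$, so after centering them the second contributes at most

$$2n\delta+\big(E\bar\Delta^2\cdot nEc_1^2\big)^{1/2}\le2n\delta+C\sqrt\Xi .\qquad\square$$

*Proof (Theorem 1):* The lower bound follows from Proposition 3 and the bound $c(\log^2m)/N$, which holds for all $N,m$ even with exact counts [3, Proposition 2].

For the upper bound, suppose first that $N\le m^3$. Apply Lemma 5 with $L=\lceil c_0\log m\rceil$, where the absolute constant $c_0$ is small enough that $\sum|b'_\lambda|\le Cm^{1/4}$. Then $\phi\asymp\Phi$, and we choose $\Phi_0\ge2$ so that $\Phi\ge\Phi_0$ implies $\phi\ge\phi_0$. Define

$$\hat H=\log\frac{N\phi}e-\frac1N\sum_{\lambda\in\Lambda}(b'_\lambda+b''_\lambda)U_\lambda .$$

We have $H(p)=\log(N\phi/e)-N^{-1}\sum_if(Np_i)$. So if each $U_\lambda$ is replaced by $\bar U_\lambda=\sum_iG_\lambda(Np_i)$, the result is within $C_qm/(N\Phi)$ of $H(p)$. We now bound the effect of this replacement.

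Given $n_i$, any other count is binomial with $N-n_i$ trials. The indicators $1(n_i\ge\lambda)$ are therefore negatively correlated, and $\operatorname{Var}U_\lambda\le m/4$. The total variation distance between the binomial $(N,p_i)$ law and the Poisson law of the same mean is at most $p_i$ [11], so $|EU_\lambda-\bar U_\lambda|\le1$. Hence

$$\Big\|\sum_\lambda b'_\lambda(U_\lambda-\bar U_\lambda)\Big\|_{L^2}\le Cm^{3/4}\le Cm/\Phi .$$

Next, let $Z_n$ be $\sum_\lambda b''_\lambda U_\lambda$ computed from the first $n$ terms of an infinite sample. Changing one of $n$ samples, or removing it, changes $Z_n$ by at most $C_q\log(2\phi n)$. The bounded-difference inequality gives $\operatorname{Var}Z_N\le C_qN\log^2(2\phi N)$.

If $N'$ is an independent Poisson variable of mean $N$, then $\sum_\lambda b''_\lambda\bar U_\lambda=EZ_{N'}$. Moreover,

$$|EZ_{N'}-EZ_N|\le C_qE\big[|N'-N|\log(2\phi(N+N'))\big]\le C_q\sqrt N\log(2\phi N).$$

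Since $\log(2\phi N)\le C\log m$, the upper bound follows for $N\le m^3$.

For $N>m^3$, use the plug-in estimator with $Q(n_i)$ in place of $n_i$. If $\Phi\ge2$, then $\min\Lambda\le\lceil\log m\rceil$. Under either hypothesis, therefore, $0\le n-Q(n)\le C_q\log m$. Rounding thus changes the plug-in estimate by at most

$$C_q\,m\log m\,\frac{1+\log N}N\le C_q\frac{\log m}{\sqrt N}.$$

With exact counts and $N\ge m$, the plug-in estimator has risk at most $C((m/N)^2+(\log^2m)/N)$ [3, Proposition 1]. Here this is at most $C(\log^2m)/N$. □

*Proof (Corollary 2):* For (a), take $q$ at least $\min\Lambda$ and at least every gap. Apply Theorem 1 and Proposition 3, noting that $N\Phi/m\to\infty$ implies $(\log^2m)/N\to0$.

For (b), periodicity gives $w_j\asymp j^{-2(1-d)}$, with constants depending on $\Lambda$. Thus $\Phi$ is of order $(\log m)^{2d-1}$, $\log\log m$, or $1$ in the three cases.

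For (c), $w_j=\min(j,k)^{-2}$, so $\Phi\asymp1+k^{-2}\log m$. If $k=o(\sqrt{\log m})$, then $\Phi\to\infty$, and Theorem 1 (with $q=1$) and Proposition 3 give the stated criterion. Otherwise $\Phi$ is bounded along a subsequence, and Proposition 3 rules out consistency with $N=O(m)$. □

*Proof (Proposition 3):* Take $\mu$ and $\phi$ from Lemma 6 with $L=\lceil2\log m\rceil$, so that $\phi\asymp\Phi$. Let $\nu$ be the probability density proportional to $\phi\,v(\phi t)e^{-t}$. Its normalizing constant is of order one. After multiplying $\mu$ by an absolute constant, we may assume $|\mu|\le\nu$. Put

$$\pi(j)=\int\frac{e^{-t}t^j}{j!}\nu(t)\,dt,\qquad g(j)=\frac1{\pi(j)}\int\frac{e^{-t}t^j}{j!}\mu(t)\,dt .$$

We check the hypotheses of Lemma 7. The function $u(t)=e^t\nu(t)$ is nonincreasing, and $\pi(j)=2^{-j-1}Eu(\xi_{j+1}/2)$, where $\xi_{j+1}$ is a gamma variable of shape $j+1$. Hence $\pi(j+1)\le\pi(j)/2$. Also $|g|\le1$ and $Eg(X)=E[Xg(X)]=0$.

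For $\lambda\in\Lambda$, the number $E[g(X)1(X\ge\lambda)]=\int G_\lambda\mu$ vanishes if $\lambda\le L$, and has modulus at most $2^{1-\lambda}$ otherwise. So $\delta\le CL2^{-L}\le C/m$. By Lemma 7, there is an absolute $\epsilon\in(0,1/2]$ such that $d_{TV}(\mathcal P_0,\mathcal P_\epsilon)\le0.1$ for all $n\le m$.

Set $n=\lfloor c_1\min(m,N\phi)\rfloor$, with $c_1\le1/2$ a small absolute constant. Suppose first that $n\le C_2\log^2(2N\phi)$, where $C_2$ is an absolute constant chosen below. Then

$$\min\Big(1,\frac m{N\phi}\Big)\le\frac{n+1}{c_1N\phi}\le\frac C{\sqrt N},$$

and the claim follows from [3, Proposition 2]. So assume $n>C_2\log^2(2N\phi)$.

For $\theta\in\{0,\epsilon\}$, draw $t_1,\dots,t_n$ independently from $\nu+\theta\mu$. Given these, let the $X_i$ be independent Poisson variables with means $t_i$. Unconditionally, the $X_i$ are i.i.d. with law $(1+\theta g)\pi$.

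The variable $\phi t_i$ has density at most $Cv$, so $\phi t_i$ and $\phi t_i\log(\phi t_i)$ have bounded second moments. The mean of $\tau=\sum_it_i$ does not depend on $\theta$, and is at most $N/400$ if $c_1$ is small. By the Markov and Chebyshev inequalities, the following hold together with probability at least $0.9$:

- $\tau\le N/2$;
- $|\sum_iX_i-\tau|\le\sqrt N/2$;
- both $\tau$ and $\sum_it_i\log(\phi t_i)$ are within $C\sqrt n/\phi$ of their means.

Call this event $\mathcal G$. When $\tau\le N/2$, define

$$p=(t_1/N,\dots,t_n/N,\,1-\tau/N,\,0,\dots,0).$$

Then

$$NH(p)=-\sum_it_i\log(\phi t_i)+\tau\log(N\phi)-(N-\tau)\log(1-\tau/N).$$

Let $a_\theta$ be this expression with $\sum_it_i\log(\phi t_i)$ and $\tau$ replaced by their means. By Lemma 6,

$$a:=\tfrac14|a_0-a_\epsilon|=\tfrac14n\epsilon\Big|\int(t\log t)\,\mu\Big|\ge\frac{cn}\phi .$$

On $\mathcal G$ we have $|NH(p)-a_\theta|\le C\sqrt n\log(2N\phi)/\phi$, which is at most $a$ if $C_2$ is large enough.

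Take any estimator $\hat H$, and evaluate it on the rounded version of $(X_1,\dots,X_n,X_*,0,\dots,0)$, where $X_*=\max(0,N-\sum_iX_i)$. The result is a function of the statistic in Lemma 7. Hence, for at least one $\theta\in\{0,\epsilon\}$, the event $|N\hat H-a_\theta|\ge2a$ has probability at least $0.45$. For that $\theta$, with probability at least $0.35$, the event $\mathcal G$ occurs and $|\hat H-H(p)|\ge a/N$.

It remains to return to multinomial sampling. Write $\operatorname{poi}(s,j)=e^{-s}s^j/j!$. On $\mathcal G$ we have $X_*=N-\sum_iX_i\in[0,N]$. Given the $t_i$, the multinomial probability of the count vector divided by the Poisson probability of $(X_1,\dots,X_n)$ is

$$\frac{\operatorname{poi}(N-\tau,X_*)}{\operatorname{poi}(N,N)}\ge\frac{\operatorname{poi}(X_*,X_*)}{\operatorname{poi}(N,N)}\exp\Big(-\frac{(X_*-N+\tau)^2}{N-\tau}\Big)\ge e^{-1/2},$$

because $\operatorname{poi}(j,j)$ decreases in $j$. Averaging over the $t_i$, we conclude that some $p$ has multinomial risk at least

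$$0.35\,e^{-1/2}(a/N)^2\ge c\min\big(1,m/(N\phi)\big)^2 .\qquad\square$$

We have not determined the rate when the gaps of $\Lambda$ are unbounded, or when the first threshold grows while $\Phi$ stays below $\Phi_0$. Proposition 3 holds in both cases, but it need not be sharp, since a long gap can also hide the mass of a heavy bin. It would be of interest to know what replaces $\Phi$ there, and whether the same sum governs the power sums considered in [1].

## References

[1] L. Paninski, "Estimating entropy on $m$ bins given fewer than $m$ samples," *IEEE Trans. Inform. Theory*, vol. 50, pp. 2200–2203, 2004.

[2] G. Valiant and P. Valiant, "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. 43rd ACM Symp. Theory of Computing*, 2011, pp. 685–694.

[3] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inform. Theory*, vol. 62, pp. 3702–3720, 2016. Numbering as in arXiv:1407.0381.

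[4] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inform. Theory*, vol. 61, pp. 2835–2885, 2015.

[5] W. H. J. Fuchs, "On the closure of $\{e^{-t}t^{a_\nu}\}$," *Proc. Cambridge Philos. Soc.*, vol. 42, pp. 91–105, 1946.

[6] Á. P. Horváth, "Müntz-type theorems on the half-line with weights," arXiv:1009.5777, 2010.

[7] G. Freud, A. Giroux, and Q. I. Rahman, "Sur l'approximation polynomiale avec poids $\exp(-|x|)$," *Canad. J. Math.*, vol. 30, pp. 358–372, 1978.

[8] S. Mandelbrojt, *Séries Adhérentes, Régularisation des Suites, Applications*. Paris: Gauthier-Villars, 1952.

[9] A. D. Barbour and A. Xia, "Poisson perturbations," *ESAIM Probab. Statist.*, vol. 3, pp. 131–150, 1999.

[10] L. Mattner and B. Roos, "A shorter proof of Kanter's Bessel function concentration bound," *Probab. Theory Related Fields*, vol. 139, pp. 191–205, 2007.

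[11] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, pp. 473–480, 1984.
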